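# Keeping the Short Sufficient Reasons of a Black Box: Coherent Explainers and Shallow Surrogate Trees in Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explanations of a black-box classifier computed from a sample may contradict one another, and the known tractable remedies discard genuine sufficient reasons of the classifier. We show that the short reasons can all be kept, for an arbitrary classifier, provided it can be evaluated outside the sample. For a size bound $k$ and any fixed $\varepsilon>0$, we give two randomised constructions that succeed with high probability. Their running time is $2^{O(k)}$ times a polynomial, and so is polynomial for logarithmic $k$.

The first is a coherent explainer that recovers every sufficient reason of size at most $k$ of each of the $m$ sample instances. For each instance that has such a reason, it produces an explanation of size $O(k^{3+\varepsilon}+k\log m)$. The second is an implicitly represented decision tree of depth $O(k^{4+\varepsilon})$ in which all these reasons remain sufficient. For domains of bounded size, the tree preserves those of the whole feature space. Both tasks require $2^{\Omega(k)}$ evaluations in the worst case.

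The constructions rest on a new algorithm for $n$ binary features. For any instance with a sufficient reason of size $k$, it finds in time $2^{O(k)}\mathrm{poly}(n/\delta)$ a set of $O(k^{2+\varepsilon}\log(1/\delta))$ literals that fixes the class with probability at least $1-\delta$ under the uniform distribution.

## 1 Introduction

A *sufficient reason* for a decision is a set of feature values that forces the decision, whatever the other features are. When the classifier is a black box, checking even one such reason may take exponentially many evaluations. Two ways around this obstacle are common. One explains a simpler *surrogate* classifier. The other requires the reason to be sufficient only on a *sample* of instances [1, 9].

The second approach can produce reasons for different classes that hold together in some unseen instance. Amgoud, Cooper and Debbaoui [2] characterised the *coherent* explainers, which explain every instance and never do this. They also gave tractable examples, based on irrefutable explanations and on decision trees fitted to the sample. These come with no guarantee of conciseness, and they may reject *real* explanations, those that are sufficient in the entire feature space. That paper ends by asking for tractable coherent explainers that retain as many real explanations as they can.

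We answer this question in terms of size. If the explainer may evaluate the classifier at points of its choice, then all real explanations of logarithmic size can be retained in polynomial time, and this range is optimal. Moreover, every instance that has such an explanation receives one of polylogarithmic size. Nothing is assumed about the classifier, and most of its instances may have no short reason at all. The contributions are fourfold:

- We give an algorithm for binary features that finds a short, high-precision explanation for **every** instance with a sufficient reason of size $k$, in time single-exponential in $k$ (Theorem 1).
- We derive a coherent explainer that recovers all real explanations of size at most $k$ and produces short explanations (Theorem 2).
- We construct a surrogate decision tree of depth $O(k^{4+\varepsilon})$ that preserves these real explanations, and whose paths can be computed within the same time bound (Theorem 3).
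- We prove that the exponential dependence on $k$ is necessary in Theorems 2 and 3. Under the randomised Exponential Time Hypothesis, some increase in explanation size is necessary too (Theorems 4 and 5).

Section 2 fixes the setting. Section 3 presents the main algorithm, and Section 4 derives the explainer and the tree and gives the lower bounds. Section 5 works through an example, Section 6 discusses the results, and Section 7 covers related work. The proofs are in the appendices.

## 2 Sample-based Explainers and Real Explanations

We use the framework of [2]. A *theory* $\mathbb T$ has features $[n]=\{1,\dots,n\}$, each with a finite domain $\mathrm{dom}(i)$ of at least two values, and a finite set of classes. A *literal* is a pair $(i,v)$ with $v\in\mathrm{dom}(i)$. A *partial assignment* $E$ is a set of literals on distinct features, and $\mathrm{ft}(E)$ is its set of features. It is an *instance* if $\mathrm{ft}(E)=[n]$. Two partial assignments *conflict* if they give different values to some feature, and are *compatible* otherwise.

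A *classifier* $\kappa$ maps instances to classes. A *question* is a tuple $\mathbf Q=\langle\mathbb T,\kappa,\mathcal D,x\rangle$, where $\mathcal D$ is a set of instances and $x\in\mathcal D$. An *explainer* $\mathbf L$ maps each question to a set of partial assignments. We write $\mathbf L(x)$ when the rest of the question is fixed. Throughout,
$$m=|\mathcal D|,\qquad N=m+\sum_i|\mathrm{dom}(i)|.$$
There are at most $2^N$ partial assignments.

**Definition 1.** A partial assignment $E$ is a *sufficient reason* of $\kappa$ for the class $c$ if $\kappa(z)=c$ for every instance $z\supseteq E$. A *real explanation* of $x$ is a sufficient reason contained in $x$. The least size of a real explanation of $x$ is denoted by $s(x)$.

Table 1 lists the properties we need. The first four are from [2]. The last restricts the Fidelity property of [2] to a size bound $k\ge1$.

| Property | Requirement, for all $x,y\in\mathcal D$ |
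|---|---|
| Feasibility | Every $E\in\mathbf L(x)$ is a subset of $x$. |
| Validity | If $\kappa(x)\ne\kappa(y)$, no $E\in\mathbf L(x)$ is a subset of $y$. |
| Success | $\mathbf L(x)\neq\emptyset$. |
| Coherence | If $\kappa(x)\ne\kappa(y)$, every $E\in\mathbf L(x)$ conflicts with every $E'\in\mathbf L(y)$. |
| $k$-Fidelity | $\mathbf L(x)$ contains every real explanation of $x$ of size at most $k$. |

*Table 1. Properties of an explainer.*

A subset of $x$ is *valid on* $\mathcal D$ if it is contained in no instance of $\mathcal D$ of another class.

Our algorithms access $\kappa$ only by evaluating it, at unit cost. They use a random *seed*, which is drawn once and shared by all instances to be explained. Given the seed, they are deterministic. We fix $\varepsilon>0$, and all hidden constants, including degrees of polynomials, may depend on it.

We use four known results. For $H:\{0,1\}^M\to\mathbb R$ and $R\subseteq[M]$, let $\chi_R(z)=(-1)^{\sum_{i\in R}z_i}$ and $\widehat H(R)=\mathbb E_z[H(z)\chi_R(z)]$, with $z$ uniform.

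**Property 1** [12, 14]. Given oracle access to $H:\{0,1\}^M\to\{0,1\}$, one can compute in time $\mathrm{poly}(M,1/\theta,\log(1/\xi))$ a list of estimates of Fourier coefficients, the unlisted ones being estimated by $0$. With probability at least $1-\xi$, every coefficient is within $\theta$ of its estimate.

**Property 2** [18]. One can construct in time $2^{O(t)}\mathrm{poly}(n)$ a *$t$-universal* set $U\subseteq\{0,1\}^n$, meaning that every assignment to at most $t$ coordinates extends to a member of $U$.

**Property 3** [8]. On at most $m$ elements, the greedy algorithm finds a set cover at most $1+\ln m$ times as large as a smallest one.

**Property 4** [15; 10, Chapter 14]. Consider a family of subsets of a $k\times k$ table, each having at most one cell per row. The task is to decide whether some choice of one cell per row meets every subset. Under the Exponential Time Hypothesis (ETH), this cannot be done in time $2^{o(k\log k)}$ times a polynomial. The same reduction excludes randomised algorithms under randomised ETH.

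## 3 Finding Short Anchors

In this section the features are binary. We consider a function $g:\{0,1\}^n\to\{0,1\}$ that marks the points an explanation should exclude. To explain a class $c$, take $g(z)=1$ iff $\kappa(z)\ne c$.

**Definition 2.** The *error* of a partial assignment $E$ is $\mathrm{err}(E)=\Pr[g(z)=1\mid z\supseteq E]$, with $z$ uniform.

Sufficient reasons for $c$ are the partial assignments of error $0$. Those of small error are known as *anchors* [19].

**Theorem 1.** There is a randomised algorithm that takes an oracle for $g$, a point $x$, an integer $k\ge0$ and $\delta,\xi\in(0,1/2]$. It runs in time $2^{O(k)}\mathrm{poly}(n,1/\delta,\log(1/\xi))$, and either fails or returns $B\subseteq x$ with
$$|B|=O\big(k^{2+\varepsilon}\log(1/\delta)\big).$$
With probability at least $1-\xi$ over the seed, both of the following hold.

1. For every $x$, any returned $B$ satisfies $\mathrm{err}(B)\le\delta$.
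2. For every partial assignment $E$ with $|E|\le k$, the algorithm fails on at most a fraction $8\,\mathrm{err}(E)/\delta$ of the points $x\supseteq E$.

In particular, with such a seed the algorithm succeeds on **every** instance that has a sufficient reason of size at most $k$. For $k=O(\log n)$ and $\delta=1/\mathrm{poly}(n)$ it runs in polynomial time, whereas trying all subsets of size $k$ takes time $n^{\Theta(k)}$. Item 2 also covers reasons that are only approximately sufficient.

The algorithm has two ingredients. A *weighting* is an explicit list of positive rational numbers $a_S$, indexed by nonempty sets $S\subseteq[n]$. Unlisted sets have weight $0$. The first ingredient is a weighting of small Euclidean norm that gives substantial weight to all short reasons at once.

**Proposition 1.** Suppose that $p=\mathrm{err}(\emptyset)\ge\delta/2$. In time $\mathrm{poly}(n,2^k,1/\delta,\log(1/\xi))$ one can compute a weighting that satisfies, with probability at least $1-\xi$:

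- $\sum_S a_S^2\le 2\ln(1/p)$;
- $\sum_{S\subseteq\mathrm{ft}(E)}a_S\ge 1/2$ for every $E$ with $|E|\le k$ and $\mathrm{err}(E)\le p/4$.

To obtain the weighting, we move a random point into $g^{-1}(1)$ by flipping coordinates as gently as possible. A point that contains a sufficient reason must have one of the reason's features flipped. The weights come from the Fourier coefficients of the flip probabilities.

The second ingredient turns the weighting into small sets of features, which we call *containers*.

**Proposition 2.** There is a constant $K$, depending only on $\varepsilon$, with the following property. Given an integer $\Lambda\ge1$ and a weighting with $\sum_Sa_S^2\le\Lambda$, one can compute in polynomial time families $\mathcal T_1,\dots,\mathcal T_n$ of subsets of $[n]$ such that:

- $\mathcal T_j$ has at most $K^j$ members, each of size at most $K\Lambda j^{2+\varepsilon}$;
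- whenever $\sum_{S\subseteq A}a_S\ge1/2$, there are $j$ and $T\in\mathcal T_j$ with $|A\cap T|\ge j$.

**Example 1.** Give weight $1/k$ to each of $k^2$ singletons. Every set of $k$ features then has total weight $1$, and there are $k^{\Theta(k)}$ such sets. One container of size $k^2$ holds them all.

Now take $2^k$ disjoint blocks of $k$ features, and give weight $2^{-k}$ to every nonempty subset of a block. No small container meets all the blocks. However, one guess among $2^k$ possibilities yields $k$ features at once.

Proposition 2 interpolates between these two cases: a guess among $K^j$ possibilities is always repaid by $j$ features of the unknown reason. The algorithm guesses a container, fixes its features to their values in $x$, and repeats. The reason has at most $k$ features, so the search has $2^{O(k)}$ branches.

## 4 Tractable Explainers with Fidelity

We return to arbitrary finite domains and any number of classes.

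### 4.1 Blockers

To leave room for all short real explanations, an explanation must conflict with those of the other classes, although we cannot list them.

**Definition 3.** Let $Y$ be a set of instances. A set $B\subseteq x$ is a *blocker* for $(x,Y)$ if it conflicts with every real explanation of size at most $k$ of every $y\in Y$ with $\kappa(y)\neq\kappa(x)$.

For $z\in\{0,1\}^n$, the *hybrid* $h_z(x,y)$ is the instance that takes feature $i$ from $x$ if $z_i=1$, and from $y$ otherwise. Hybrids let us apply Theorem 1 whatever the domains are.

**Proposition 3.** There is a randomised procedure $\mathrm{Block}(x,Y)$, running in time $2^{O(k)}\mathrm{poly}(n,|Y|,\log(1/\xi))$, that either fails or returns $B\subseteq x$ of size $O(k^{3+\varepsilon})$. With probability at least $1-\xi$:

- any returned set is a blocker for $(x,Y)$;
- if $s(x)\le k$, a set of size $O(s(x)^{2+\varepsilon}k)$ is returned.

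### 4.2 A Concise Coherent Explainer

For each $x\in\mathcal D$, we compute three subsets of $x$.

- If $\mathrm{Block}(x,\mathcal D)$ fails, then $B_x=x$. Otherwise $B_x$ is the union of its output and a greedily chosen subset of $x$ that is valid on $\mathcal D$.
- $H_x$ is a greedily chosen subset of $x$ that conflicts with $B_y$ for every $y\in\mathcal D$ of another class. It exists because each $B_y$ is valid on $\mathcal D$, and so conflicts with $x$.
- $E_x=B_x\cup H_x$.

Let $U$ be a $2k$-universal set, closed under complementing all bits.

**Definition 4.** The set $\mathbf L_k(x)$ consists of all $E$ with $E_x\subseteq E\subseteq x$, together with all $E\subseteq x$ such that:

- $|E|\le k$;
- $E$ conflicts with $B_y$ for every $y\in\mathcal D$ with $\kappa(y)\ne\kappa(x)$;
- every hybrid $h_z(x,y)\supseteq E$ with $y\in\mathcal D$ and $z\in U$ has class $\kappa(x)$.

**Theorem 2.** For every seed, $\mathbf L_k$ satisfies Feasibility, Validity, Success and Coherence. Computing $E_x\in\mathbf L_k(x)$ and testing membership in $\mathbf L_k(x)$ take time $2^{O(k)}\mathrm{poly}(N)$.

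For each $\kappa$ and $\mathcal D$, with probability at least $1-2^{-N}$, the explainer also satisfies $k$-Fidelity, and every $x\in\mathcal D$ with $s(x)\le k$ has
$$|E_x|=O\big(s(x)^{2+\varepsilon}k+s(x)\log m\big).$$

**Remark.** The test on hybrids is enough to make candidates of size at most $k$ coherent with one another. It gives no way of *finding* a short explanation, which is the role of Theorem 1.

### 4.3 A Faithful Surrogate Classifier

A decision tree tests one feature at each internal node and branches on its value. A tree $\sigma$ *preserves* a sufficient reason of $\kappa$ if that reason is also a sufficient reason of $\sigma$ for the same class.

**Theorem 3.** For every $\kappa$, $\mathcal D$ and $k$, a random seed defines a decision tree $\sigma$ of depth $O(k^{4+\varepsilon})$ with the following properties.

1. The path and the class in $\sigma$ of any instance of the feature space can be computed in time $2^{O(k)}\mathrm{poly}(N)$.
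2. With probability at least $1-2^{-N}$, the tree preserves every real explanation of size at most $k$ of every instance of $\mathcal D$.

If all domains have at most $q$ values, no sample need be supplied. A tree of the same depth then preserves **all** sufficient reasons of $\kappa$ of size at most $k$ with probability at least $1-2^{-n}$, and each of its paths is computable in time $q^{O(k)}\mathrm{poly}(n)$.

In the last case, $\sigma$ agrees with $\kappa$ on every instance with $s(x)\le k$. Its paths explain all these instances coherently. They can be computed one at a time from the seed, without knowing which other instances will be submitted. On instances with $s(x)>k$, the tree may disagree with $\kappa$.

The tree has to be implicit. For a conjunction of $k$ disjoint clauses of $k$ variables each, every instance has $s(x)\le k$, so $\sigma=\kappa$. Such a tree has depth $k^2$ [7]. It also has at least $k^k$ leaves, since the instances with exactly one true variable per clause reach distinct leaves.

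### 4.4 Limits

Let $\mathbf 0$ and $\mathbf 1$ denote the two constant instances on binary features.

**Theorem 4.** Let the features be binary, $n$ odd, and $\mathcal D=\{\mathbf 0,\mathbf 1\}$.

1. Let $n\ge4k$. Suppose that, for every $\kappa$, a randomised explainer satisfies Coherence and $k$-Fidelity with probability at least $3/4$. Then its membership test needs at least $(3/2)^k/8$ evaluations of $\kappa$ in the worst case.
2. Let $n\ge4kd$. Suppose that, for every $\kappa$, a random tree of depth at most $d$ preserves all real explanations of size at most $k$ of $\mathbf 0$ and $\mathbf 1$ with probability at least $3/4$. Then computing a path and its class needs at least $2^k/8$ evaluations in the worst case.

Together with Theorem 2, this locates the threshold. Coherence and $k$-Fidelity can be combined in randomised polynomial time when $k=O(\log N)$, and cannot when $k=\omega(\log N)$.

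**Theorem 5.** Assume randomised ETH. No randomised algorithm running in time $2^{o(k\log k)}\mathrm{poly}(N)$ can find, with probability at least $2/3$ on every question with $s(x)\le k$, a subset of $x$ of size at most $k$ that is valid on $\mathcal D$. The same holds for binary features if validity is replaced by error at most $2^{-k-1}$.

Under this hypothesis, the size bounds of Theorems 1 and 2 therefore cannot be replaced by $k$.

## 5 Worked Example

Take an odd number $n$ of binary features, and two unknown intersecting sets $A,A'$ of $k$ features each. The classifier returns $1$ if all features of $A$ equal $1$, returns $0$ if all features of $A'$ equal $0$, and takes a majority vote otherwise. Let $\mathcal D=\{\mathbf 0,\mathbf 1\}$. The two hidden rules are real explanations of $\mathbf 1$ and $\mathbf 0$.

Every single literal of either instance is valid on $\mathcal D$, so the subset-minimal valid explanations are incoherent. A proper subset of $\mathbf 1$ omits some feature $i$, and is compatible with the valid explanation $\{(i,0)\}$ of $\mathbf 0$. Hence the irrefutable explainer of [2] returns only the whole instance. A tree with one test fits $\mathcal D$, but it loses one of the rules unless the tested feature lies in $A\cap A'$. The sample gives no hint of where that intersection is.

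The procedure $\mathrm{Block}(\mathbf 1,\mathcal D)$ instead finds $O(k^{3+\varepsilon})$ features such that setting them to $1$ makes class $0$ less likely than $2^{-k}$. One of them must belong to $A'$, since otherwise the second rule would still apply with probability $2^{-k}$. Likewise, the blocker of $\mathbf 0$ uses a feature of $A$. Both rules therefore pass the tests of Definition 4, and $E_{\mathbf 0}$ and $E_{\mathbf 1}$ have size $O(k^{3+\varepsilon})$. For $k=\lceil\log_2n\rceil$, all of this takes polynomial time.

## 6 Discussion

Table 2 compares $\mathbf L_k$ with explainers studied in [2].

| Explainer | Coherence | $k$-Fidelity | Size found when $s(x)\le k$ | Time |
|---|---|---|---|---|
| All real explanations | ✓ | ✓ | at most $k$ | exponential |
| All valid explanations | × | ✓ | $O(k\log m)$ | polynomial |
| Irrefutable | ✓ | × | up to $n$ | polynomial |
| Tree fitted to $\mathcal D$ | ✓ | × | no bound given | polynomial |
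| $\mathbf L_k$ (with high probability) | ✓ | ✓ | $O(k^{3+\varepsilon}+k\log m)$ | $2^{O(k)}\mathrm{poly}(N)$ |

*Table 2. Guarantees of the different explainers.*

Our explainer does not certify that its outputs are real, which would take exponentially many evaluations. Its guarantee is that they contradict neither the sample, nor one another, nor any short real explanation of a sample instance. Unlike the tractable explainers of [2], it evaluates $\kappa$ outside $\mathcal D$, as Theorem 4 shows it must. The constants in the exponents are large, and we make no claim of practical efficiency.

We do not know whether the size bounds are optimal. In particular, the best depth attainable in single-exponential time lies between $k^2$ and $O(k^{4+\varepsilon})$.

The exponent in Proposition 2 cannot be taken below $2$. In the first weighting of Example 1, a random $k$-set meets a fixed set of size $t$ in at least $j$ elements with probability at most $(et/(kj))^j$. For large $k$, a union bound then rules out $K^j$ containers of size $O(j^{2-\varepsilon})$.

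## 7 Related Work and Conclusion

Sample-based sufficient reasons are studied in [1, 2, 9, 16, 20], and their connection with set cover appears in [20]. Anchors were introduced in [19], with a heuristic search. Approximating the size of a smallest anchor is NP-hard in general [22], which is consistent with a running time exponential in $k$.

The closest algorithm to Theorem 1 is that of Blanc, Lange and Tan [6], who also introduced implicit surrogate trees for explanation. Their anchors are guaranteed for most instances under the uniform distribution. Their size is polynomial in the inverse error and in the *average* size of a shortest reason over the feature space. The running time is polynomial in that average, but the guarantee says nothing when most instances need long reasons. Theorem 1 applies to each instance in terms of its own shortest reason, and its size bound is logarithmic in the inverse error.

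The certification algorithms of [4, 5] give bounds in terms of the largest $s(x)$ over all instances. It is also shown in [4] that approximating $s(x)$ itself is hard for the second level of the polynomial hierarchy. A $2^{\Omega(k)}$ query bound for certification, related to Theorem 4, appears in [5]. Koriche and Bounia [13] use Fourier sampling, pruning and exhaustive search to find one *global* set of $k$ features in time $k^{O(k)}\mathrm{poly}(n)$, for fixed accuracy and domain size. That is a different task, and the bound is superpolynomial for $k=\Theta(\log n)$.

Several ideas in our proofs are borrowed. The coupling in Proposition 1 and its entropy bound are Marton's [17]. Etesami, Mahloujifar and Mahmoody [11] made sequential procedures of this kind efficient by sampling. The word "container" comes from [3, 21], although Proposition 2 is proved by a different, Kraft-type argument. The rounds in Theorem 3 adapt the classical conversion of certificates into decision trees [7], which is also used in [4, 5]. To our knowledge, the weighting derived from the coupling, Proposition 2, and the resulting single-exponential search are new.

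Logarithmic size is thus the limit up to which a tractable coherent explainer can keep all real explanations of a black box, and this limit can be reached with explanations of polylogarithmic size. It remains open whether depth $O(k^2)$ is attainable in single-exponential time, and whether the same bounds can be achieved deterministically.

## Appendix A. Proofs of Propositions

### Proof of Proposition 1

▶ *The coupling.* Let $\mu$ be the uniform distribution on $g^{-1}(1)$. Draw $z$ uniformly from $\{0,1\}^n$, and build $z'$ from left to right. Let $\pi_i(v)$ be the $\mu$-probability that coordinate $i$ equals $v$, given the prefix $z'_1,\dots,z'_{i-1}$. Set $z'_i=1-z_i$ with probability
$$\varphi_i=\max\{0,\,1-2\pi_i(z_i)\},$$
and $z'_i=z_i$ otherwise.

Condition on the prefix, and choose $v$ with $\pi_i(v)\le1/2$. The bit $z_i$ is still uniform, and it is never flipped when it differs from $v$. So $z'_i=v$ with probability $\frac12\cdot2\pi_i(v)=\pi_i(v)$. Hence $z'$ has law $\mu$.

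Under the same conditioning, the mean of $\varphi_i^2$ is $2(\frac12-\pi_i(v))^2$. By Pinsker's inequality, this is at most the relative entropy of $\pi_i$ with respect to a fair bit. The chain rule gives
$$\sum_i\mathbb E\,\varphi_i^2\le\mathrm{KL}(\mu\,\|\,\text{uniform})=\ln(1/p).$$

Define $f_i(z)=\Pr[z'_i\ne z_i\mid z]=\mathbb E[\varphi_i\mid z]$. Jensen's inequality and Parseval's identity yield
$$\sum_i\sum_R\widehat{f_i}(R)^2\le\ln(1/p).\tag{1}$$
Since $f_i$ depends only on $z_1,\dots,z_i$, we have $\widehat{f_i}(R)=0$ unless $R\subseteq[i]$.

▶ *Exact weights.* For nonempty $S$ with largest element $i$, put
$$\alpha_S=|\widehat{f_i}(S)|+|\widehat{f_i}(S\setminus\{i\})|.$$
Each pair $(i,R)$ with $R\subseteq[i]$ contributes to exactly one of these numbers, namely $\alpha_{R\cup\{i\}}$. So (1) gives $\sum_S\alpha_S^2\le2\ln(1/p)$.

Let $\mathrm{err}(E)\le p/4$ and $A=\mathrm{ft}(E)$. Then
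$$\Pr[z'\supseteq E\mid z\supseteq E]\le2^{|E|}\Pr[z'\supseteq E]=\mathrm{err}(E)/p\le1/4.$$
If $z$ contains $E$ and $z'$ does not, some coordinate of $A$ was flipped. Also, $\chi_R$ has mean zero on $\{z\supseteq E\}$ unless $R\subseteq A$. Therefore
$$\frac34\le\sum_{i\in A}\mathbb E[f_i(z)\mid z\supseteq E]\le\sum_{i\in A}\sum_{R\subseteq A}|\widehat{f_i}(R)|=\sum_{\emptyset\ne S\subseteq A}\alpha_S.\tag{2}$$

▶ *Simulation.* Put $\theta=2^{-k}/16$ and $\lambda=\theta/(8n)$. Call a prefix *poor* if $g=1$ on less than a fraction $\lambda\delta/2$ of its completions. For each length, the poor prefixes have total $\mu$-probability at most $\lambda\delta/(2p)\le\lambda$.

To estimate $\pi_i$, draw $\mathrm{poly}(1/(\lambda\delta))$ uniform completions of the prefix and keep those with $g=1$. Use their empirical frequency, rounded to a dyadic rational, or $1/2$ if none is kept. If the prefix is not poor, Hoeffding's inequality makes the estimate accurate to within $\lambda$, except with probability $\lambda$.

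Run the coupling with these estimates alongside the exact coupling, on the same $z$ and with coupled coins. A first disagreement at step $i$ requires one of three events:

- the exact prefix is poor, with probability at most $\lambda$;
- the prefix is not poor but the estimate is inaccurate, with probability at most $\lambda$;
- the estimate is accurate but the flip decisions differ, with probability at most $2\lambda$.

The two runs therefore differ with probability at most $4n\lambda=\theta/2$.

▶ *Computed weights.* Let $F_i(z,\omega)$ indicate that the simulation flips coordinate $i$, where $\omega$ is its string of random bits. This Boolean function can be evaluated in time $\mathrm{poly}(n,2^k,1/\delta)$. For $R\subseteq[n]$, its coefficient $\widehat{F_i}(R)$ is within $\theta/2$ of $\widehat{f_i}(R)$.

Apply Property 1 to each $F_i$, with accuracy $\theta/2$ and failure probability $\xi/n$. This estimates every $\widehat{f_i}(R)$ to within $\theta$. It thus gives estimates $\tilde\alpha_S$ within $2\theta$ of $\alpha_S$, of which only the listed ones are nonzero. Put $a_S=\max\{0,\tilde\alpha_S-2\theta\}$. Then
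$$\alpha_S-4\theta\le a_S\le\alpha_S.$$
The upper bound gives the first claim. For $|A|\le k$, the lower bound and (2) give $\sum_{S\subseteq A}a_S\ge\frac34-2^k\cdot4\theta=\frac12$. ∎

### Proof of Proposition 2

▶ *Constants.* Fix $\beta$ with $1/(2+\varepsilon)<\beta<1/2$. Choose a constant $b$ so large that the integers $M_j=\lceil bj^{2+\varepsilon}\rceil$ satisfy
$$\sum_{j\ge1}M_j^{-\beta}\le1/4.\tag{3}$$
Let $\ell=\lceil3/(1-2\beta)\rceil$.

For $v:[n]\to\mathbb R_{\ge0}$, let $\mathrm{Top}(v,M)$ be a set of $M$ indices where $v$ is largest, or all of $[n]$ if $M\ge n$. We use the following observation twice.

$(\ast)$ If $|A|\ge j$ and $|A\cap\mathrm{Top}(v,M)|<j$, then the $j$-th largest value of $v$ on $A$ is at most $\frac1M\sum_iv(i)$.

Indeed, one of the $j$ largest values on $A$ is attained outside $\mathrm{Top}(v,M)$.

▶ *Prefix weights.* Read each set in increasing order. For nonempty $R$, let $W(R)$ be the sum of $a_S^2$ over the sets $S$ that have $R$ as an initial segment. Write $w(i)=W(\{i\})$, so that $\sum_iw(i)\le\Lambda$.

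For a listed set $S$, let $S_{<i}=S\cap[i-1]$ and define
$$\rho_S(i)=\frac{W(S_{<i}\cup\{i\})}{W(S_{<i})}\quad\text{for }i>\min S,\qquad\rho_S(i)=0\quad\text{for }i\le\min S.$$
Note that $i$ need not belong to $S$. For each $R$ we have $\sum_{i>\max R}W(R\cup\{i\})\le W(R)$. As $S$ has $|S|$ nonempty initial segments,
$$\rho_S(i)\le1,\qquad\sum_i\rho_S(i)\le|S|.\tag{4}$$
Telescoping gives
$$w(\min S)\prod_{i\in S\setminus\{\min S\}}\rho_S(i)=W(S)\ge a_S^2.\tag{5}$$

▶ *The containers.* At most $\Lambda4^{\ell j}$ sets satisfy $a_S\ge2^{-\ell j}$. Divide them into at most $4^{\ell j}$ nonempty groups of at most $\Lambda$ sets each. The family $\mathcal T_j$ consists of

- the set $\mathrm{Top}(w,\Lambda M_j)$;
- for each group, the union of $\mathrm{Top}(\rho_S,M_j)$ over the sets $S$ in the group.

It has at most $4^{\ell j}+1$ members, each of size at most $\Lambda M_j$, and it is computable in polynomial time. This proves the first claim.

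For the second claim, let $\sum_{S\subseteq A}a_S\ge1/2$. Suppose for a contradiction that $|A\cap T|<j$ for all $j$ and all $T\in\mathcal T_j$. By $(\ast)$, the $j$-th largest value of $w$ on $A$ is at most $1/M_j$. Hence (3) gives
$$\sum_{i\in A}w(i)^\beta\le1/4.\tag{6}$$
In what follows, $S$ ranges over the listed subsets of $A$. They satisfy $a_S^2\le w(\min S)\le1$. Put
$$u(S)=\sum_{i\in A}\rho_S(i)^\beta.$$

▶ *Every $u(S)$ is small.* Let $j_0=\log_2(1/a_S)/\ell\ge0$. For each $j$ with $\max\{1,j_0\}\le j\le|A|$, the set $\mathrm{Top}(\rho_S,M_j)$ lies within a member of $\mathcal T_j$. By $(\ast)$ and (4), the $j$-th largest value of $\rho_S$ on $A$ is then at most $|S|/M_j$.

There are at most $j_0$ positive integers below $j_0$, and each corresponding value is at most $1$. By (3), it follows that $u(S)\le j_0+|S|^\beta/4$. Since $2/\ln2<3$, the choice of $\ell$ yields
$$2u(S)\le(1-2\beta)\ln(1/a_S)+|S|/2.\tag{7}$$

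▶ *Some $u(S)$ is large.* Fix $i_0\in A$ with $w(i_0)>0$, and generate a random subset of $A$ as follows. Start with $R=\{i_0\}$, and scan the elements $i>i_0$ of $A$ in increasing order. With $\rho=W(R\cup\{i\})/W(R)$, add $i$ to $R$ with probability $2\rho^\beta/(1+2\rho^\beta)$. The value $W(R)$ stays positive throughout.

By (5), a listed set $S$ with $\min S=i_0$ is generated with probability
$$\frac{\prod_{i\in S\setminus\{i_0\}}2\rho_S(i)^\beta}{\prod_{i\in A,\ i>i_0}\big(1+2\rho_S(i)^\beta\big)}\ \ge\ 2^{|S|-1}\,\frac{a_S^{2\beta}}{w(i_0)^\beta}\,e^{-2u(S)}.$$
These probabilities sum to at most $1$. Multiply by $2w(i_0)^\beta$, sum over $i_0$, and use (6):
$$\sum_{S\subseteq A}2^{|S|}a_S^{2\beta}e^{-2u(S)}\le\frac12\le\sum_{S\subseteq A}a_S.$$
So some $S$ satisfies $2^{|S|}a_S^{2\beta}e^{-2u(S)}\le a_S$, that is,
$$2u(S)\ge(1-2\beta)\ln(1/a_S)+|S|\ln2.$$
Since $S$ is nonempty and $\ln2>1/2$, this contradicts (7). ∎

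### Proof of Proposition 3

Define $g(z)=1$ iff $\kappa(h_z(x,y))\ne\kappa(x)$ for some $y\in Y$. Run Theorem 1 on $g$ and the point $\mathbf 1$, with $\delta=2^{-k-1}$ and failure probability $\xi/(k+1)$. Do this for the size bounds $0,1,\dots,k$ in turn. If all runs fail, then fail. Otherwise let $J$ be the feature set of the first output, and return the restriction $B$ of $x$ to $J$.

The time bound and the size bound $O(k^{3+\varepsilon})$ always hold. With probability at least $1-\xi$, the conclusions of Theorem 1 hold for all runs, and we assume this.

▶ Let $y\in Y$ have another class than $x$. Suppose that a real explanation $E'$ of $y$ with $|E'|\le k$ is compatible with $B$. If $z$ equals $1$ on $J$ and $0$ on $\mathrm{ft}(E')\setminus J$, then $h_z(x,y)\supseteq E'$, so $g(z)=1$. Given that $z$ equals $1$ on $J$, this event has probability at least $2^{-k}>\delta$, a contradiction. Hence $B$ is a blocker.

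▶ Let $E$ be a real explanation of $x$ of size $s(x)\le k$. If $z$ equals $1$ on $\mathrm{ft}(E)$, then every $h_z(x,y)$ contains $E$, so $g(z)=0$. The run with size bound $s(x)$ therefore succeeds. The first output comes from this run or an earlier one, so it has size $O(s(x)^{2+\varepsilon}k)$. ∎

## Appendix B. Proofs of Theorems

### Proof of Theorem 1

▶ *The algorithm.* Let $\Lambda=\lceil2\ln(2/\delta)\rceil$. We explore a search tree whose nodes are pairs $(B,t)$, with $B\subseteq x$ and a budget $t$. The root is $(\emptyset,k)$. A node $(B,t)$ is processed as follows.

1. Estimate $\mathrm{err}(B)$ to within $\delta/4$ by sampling. If the estimate is at most $3\delta/4$, stop the search and return $B$.
2. Otherwise apply Proposition 1 to the restriction of $g$ by $B$, with a cut-off at its time bound. If this does not give a weighting with $\sum_Sa_S^2\le\Lambda$, the node has no children.
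3. Apply Proposition 2. For each $j\le t$ and $T\in\mathcal T_j$, create a child by adding to $B$ the literals of $x$ on $T$, with budget $t-j$.

The algorithm fails if no node returns a set.

All nodes reuse the same random string. Thus the estimate and the containers at a node depend only on $B$ and the seed. Give each of the two randomised steps failure probability $\xi/(2\cdot3^n)$. There are $3^n$ partial assignments. So with probability at least $1-\xi$, all estimates are accurate and Proposition 1 succeeds for every $B$ with $\mathrm{err}(B)\ge\delta/2$. Call such a seed *good*.

▶ *Time and size.* A node with budget $t$ has at most $(3K)^t$ nodes in its subtree. This follows by induction, since for $t\ge1$,
$$1+\sum_{j=1}^tK^j(3K)^{t-j}\le1+\tfrac12(3K)^t\le(3K)^t.$$
This gives the running time. The values of $j$ along a branch sum to at most $k$, so
$$|B|\le K\Lambda\sum j^{2+\varepsilon}\le K\Lambda k^{2+\varepsilon}.$$

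▶ *Item 1.* For a good seed, a returned set has error at most $3\delta/4+\delta/4=\delta$.

▶ *Item 2.* Fix a good seed and $E$ with $|E|\le k$. For $x\supseteq E$, we follow one branch of the search tree, maintaining $|E\setminus B|\le t$. We stop at $(B,t)$ if it passes the test of step 1, or if $\mathrm{err}(B\cup E)>\delta/8$.

Suppose that neither happens. Then $\mathrm{err}(B)>\delta/2$, and so $\mathrm{err}(B\cup E)\le\mathrm{err}(B)/4$. Apply Propositions 1 and 2 to $E\setminus B$ and the restricted function. They give $j\ge1$ and $T\in\mathcal T_j$ such that $T$ contains at least $j$ features of $E\setminus B$. In particular $j\le t$. Move to the child given by the first such pair $(j,T)$. The invariant is maintained and the budget decreases, so the branch stops.

If the algorithm fails on $x$, this branch must stop with $\mathrm{err}(B\cup E)>\delta/8$.

With $E$ and the seed fixed, each choice along the branch depends only on the values of $x$ already read. The branches thus form a decision tree, whose leaves $B$ partition $\{x\supseteq E\}$ into the sets $\{x\supseteq B\cup E\}$. Consequently, for uniform $x\supseteq E$, the mean of $\mathrm{err}(B\cup E)$ at the leaf reached equals $\mathrm{err}(E)$. By Markov's inequality, the algorithm fails on at most a fraction $8\,\mathrm{err}(E)/\delta$ of these points. ∎

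### Proof of Theorem 2

Call the members of $\mathbf L_k(x)$ that contain $E_x$ *of the first kind*, and those passing the three tests of Definition 4 *of the second kind*.

▶ *Feasibility and Success* follow from the definition.

▶ *Validity.* Let $\kappa(y)\ne\kappa(x)$. Every member of $\mathbf L_k(x)$ conflicts with $B_y$, either because it contains $H_x$ or by the second test. Since $B_y\subseteq y$, it is not a subset of $y$.

▶ *Coherence.* Let $E\in\mathbf L_k(x)$ and $E'\in\mathbf L_k(y)$, with $\kappa(x)\ne\kappa(y)$. If $E'$ is of the first kind, it contains $B_y$ and so conflicts with $E$. The case where $E$ is of the first kind is symmetric.

Suppose that both are of the second kind and are compatible. Choose $z\in U$ equal to $1$ on $\mathrm{ft}(E)$ and to $0$ on $\mathrm{ft}(E')\setminus\mathrm{ft}(E)$. Let $\bar z\in U$ be its complement. The instance $h_z(x,y)=h_{\bar z}(y,x)$ contains $E\cup E'$. By the third test it has both class $\kappa(x)$ and class $\kappa(y)$, which is impossible.

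▶ *Time.* We make $m$ calls to Block and at most $2m$ greedy computations. A membership test needs at most $m|U|$ further evaluations.

▶ *$k$-Fidelity.* Run Block with $\xi=2^{-N}/m$. With probability at least $1-2^{-N}$, all $m$ calls satisfy Proposition 3, and we assume this.

Let $E$ be a real explanation of $x$ with $|E|\le k$, and let $y\in\mathcal D$ have another class. If $B_y=y$, then $E$ conflicts with $B_y$ because $E\not\subseteq y$. Otherwise $B_y$ contains a blocker for $(y,\mathcal D)$, which conflicts with $E$. So $E$ passes the second test. It passes the third because it is a sufficient reason.

▶ *Size.* Let $s(x)\le k$, and let $E$ be a shortest real explanation of $x$. Block returns a set of size $O(s(x)^{2+\varepsilon}k)$. Both greedy computations for $x$ are set cover problems, in which a literal of $x$ covers the instances $y$, respectively the sets $B_y$, that it conflicts with. The set $E$ solves the first because it is real, and the second by the previous paragraph. By Property 3, each contributes at most $s(x)(1+\ln m)$ literals. ∎

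### Proof of Theorem 3

For a partial assignment $\tau$ and an instance $y$, let $y^\tau$ be $y$ with its values on $\mathrm{ft}(\tau)$ replaced by those of $\tau$. Let $\mathcal D^\tau=\{y^\tau:y\in\mathcal D\}$.

▶ *The tree.* It works in $2k+1$ rounds. Let $\tau$ consist of the values read so far. A round proceeds as follows.

1. Run $\mathrm{Block}(x^\tau,\mathcal D^\tau)$ for the instances $x\in\mathcal D$, in a fixed order.
2. If all calls fail, end the path with a fixed class.
3. Otherwise take the first successful call, with output $B\subseteq x^\tau$. Record the class $\kappa(x^\tau)$, and test the features of $\mathrm{ft}(B)\setminus\mathrm{ft}(\tau)$.

After the last round, output a most frequently recorded class.

All calls share the seed, so each seed defines one tree. Its depth is $(2k+1)\cdot O(k^{3+\varepsilon})$, and a path needs at most $(2k+1)m$ calls. Take $\xi=4^{-N}/m$. There are at most $m2^N$ pairs $(x,\tau)$, so with probability at least $1-2^{-N}$, Proposition 3 holds for all of them. We assume this.

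▶ *Preservation.* Let $E$ be a real explanation of $y\in\mathcal D$ with $|E|\le k$, and let $c=\kappa(y)$. Follow the path of any instance containing $E$. At every round, $\tau$ is compatible with $E$. Hence $E$ is a real explanation of $y^\tau$, and $\kappa(y^\tau)=c$. In particular the call for $y^\tau$ succeeds, so all $2k+1$ rounds take place.

Consider a round that records a class other than $c$. Its blocker $B$ conflicts with $E$ on some feature. This feature is outside $\mathrm{ft}(\tau)$, because $B$ and $E$ are both compatible with $\tau$. The round therefore tests a new feature of $E$. There are at most $k$ such rounds, so $c$ is recorded at least $k+1$ times and is the output.

▶ *The whole feature space.* Let $\mathcal D$ consist of $2nq^{k+1}$ independent uniform instances, drawn as part of the seed. A given partial assignment of size at most $k$ is contained in none of them with probability at most $e^{-2nq}$. There are at most $2^{nq}$ partial assignments. So, except with probability at most $2^{-2n}$, every sufficient reason of size at most $k$ is a real explanation of an instance of $\mathcal D$.

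Apply the construction above. Since $N\ge2n$, the total failure probability is at most $2\cdot2^{-2n}\le2^{-n}$. The time per path is $q^{O(k)}\mathrm{poly}(n)$. ∎

### Proof of Theorem 4

For a set $A$ of $k$ features and a bit $v$, let $E_{A,v}$ assign $v$ to every feature of $A$. Let $Z_{A,v}$ be the set of instances that contain $E_{A,v}$ and have majority $1-v$. Let $\kappa_{A,v}$ be the majority function with its value reversed on $Z_{A,v}$. Then $E_{A,v}$ is a sufficient reason of $\kappa_{A,v}$ for $v$. All classifiers below give class $0$ to $\mathbf 0$ and class $1$ to $\mathbf 1$. Let $t$ bound the number of evaluations, including any preprocessing.

▶ *Item 1.* Draw a uniform pair $(A,A')$ of disjoint $k$-sets. Let $\kappa^*$ be majority reversed on $Z_{A,1}\cup Z_{A',0}$.

Under $\kappa_{A,1}$, the test accepts $E_{A,1}$ as an explanation of $\mathbf 1$ with probability at least $3/4$. Given $A$ and the seed, its queries do not depend on $A'$. A point with majority $1$ has fewer than $n/2$ zeros. So each query belongs to $Z_{A',0}$ with probability at most
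$$\Big(\frac{n/2}{n-k}\Big)^k\le(2/3)^k.$$
If no query does, the run is the same under $\kappa^*$. Hence under $\kappa^*$ the test accepts $E_{A,1}$ with probability at least $3/4-t(2/3)^k$. The same bound holds for $E_{A',0}$ as an explanation of $\mathbf 0$.

These two partial assignments are compatible, so accepting both violates Coherence. Therefore $1/2-2t(2/3)^k\le1/4$, which gives $t\ge(3/2)^k/8$.

▶ *Item 2.* Compute the path $P$ and the class $c$ of $\mathbf 1$ when the classifier is majority. Draw a uniform $k$-set $A$ and a uniform bit $v$, independently of the seed. With probability at least $\frac12(1-kd/n)\ge3/8$, we have $v\ne c$ and $A\cap\mathrm{ft}(P)=\emptyset$.

Each query of this run belongs to $Z_{A,v}$ with probability at most $2^{-k}$. So with probability at least $3/8-t2^{-k}$, the tree for $\kappa_{A,v}$ has a path that is compatible with $E_{A,v}$ and ends in a class other than $v$. That tree does not preserve $E_{A,v}$. Therefore $3/8-t2^{-k}\le1/4$, which gives $t\ge2^k/8$. ∎

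### Proof of Theorem 5

Take an input of the problem in Property 4, whose sets we may assume nonempty. Add the $k$ rows to the family. All sets now have size at most $k$, and the answer is positive iff some set of at most $k$ cells meets them all.

Use one binary feature per cell. Let $\kappa(z)=0$ if $z$ is zero throughout some set of the family, and $\kappa(z)=1$ otherwise. Let $x=\mathbf 1$. Let $\mathcal D$ contain $x$ and, for each set of the family, the instance that is zero exactly on that set.

Let $E\subseteq x$. If $\mathrm{ft}(E)$ meets every set, then $E$ is a real explanation. If it misses a set, then $E$ is not valid on $\mathcal D$, and its error is at least $2^{-k}$. Thus $s(x)\le k$ on positive inputs, and an output of either kind described in the theorem is a solution. Solutions can be checked in polynomial time, so such an algorithm would contradict Property 4. ∎

## References

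[1] L. Amgoud. Explaining black-box classifiers: Properties and functions. *International Journal of Approximate Reasoning*, 2023.

[2] L. Amgoud, M. Cooper, S. Debbaoui. Axiomatic characterisations of sample-based explainers. *ECAI*, 2024. arXiv:2408.04903.

[3] J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. *Journal of the AMS*, 2015.

[4] G. Blanc, C. Koch, J. Lange, C. Strassle, L.-Y. Tan. Certification with an NP oracle. *ITCS*, 2023. arXiv:2211.02257.

[5] G. Blanc, C. Koch, J. Lange, L.-Y. Tan. The query complexity of certification. *STOC*, 2022. arXiv:2201.07736.

[6] G. Blanc, J. Lange, L.-Y. Tan. Provably efficient, succinct, and precise explanations. *NeurIPS*, 2021. arXiv:2111.01576.

[7] H. Buhrman, R. de Wolf. Complexity measures and decision tree complexity: A survey. *Theoretical Computer Science*, 2002.

[8] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 1979.

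[9] M. Cooper, L. Amgoud. Abductive explanations of classifiers under constraints: Complexity and properties. *ECAI*, 2023. arXiv:2409.12154.

[10] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[11] O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. *SODA*, 2020. arXiv:1907.05401.

[12] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

[13] F. Koriche, L. Bounia. Learning global probabilistic explanations. *NeurIPS*, 2026. arXiv:2611.29493.

[14] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 1993.

[15] D. Lokshtanov, D. Marx, S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 2018.

[16] J. Marques-Silva, J. A. Lefebre-Lobaina, M. V. Martinez. Efficient and rigorous model-agnostic explanations. *IJCAI*, 2025.

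[17] K. Marton. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis*, 1996.

[18] M. Naor, L. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. *FOCS*, 1995.

[19] M. T. Ribeiro, S. Singh, C. Guestrin. Anchors: High-precision model-agnostic explanations. *AAAI*, 2018.

[20] C. Rudin, Y. Shaposhnik. Globally-consistent rule-based summary-explanations for machine learning models: Application to credit-risk evaluation. *Journal of Machine Learning Research*, 2023.

[21] D. Saxton, A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 2015.

[22] S. Wäldchen, J. Macdonald, S. Hauch, G. Kutyniok. The computational complexity of understanding binary classifier decisions. *Journal of Artificial Intelligence Research*, 2021.
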